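\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Fb}{\overline{F}}

\begin{document}
\mainmatter
\title{Scheduling an M/G/1 Queue with Heavy Tails for the Tail of the Busy Period Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling for the Tail of the Busy Period Cost}
\institute{}
\maketitle

\begin{abstract}
Mean optimal scheduling of an M/G/1 queue minimizes the expectation of $C$, the sum of the sojourn times in a busy period. We ask how small the tail of $C$ can be made. Let the load be $\rho<1$, and let the service time $X$ be regularly varying with tail exponent above one, lognormal, or Weibull with shape below $1/2$. We show that no non-anticipating policy does asymptotically better than $P(C>x)\sim P(\kappa^*X>x)/(1-\rho)$, where $\kappa^*$ is an explicit function of the optimal mean. The mean optimal policy attains this bound if the hazard rate is eventually non-increasing. For policies derived from a truncated distribution, the discipline used on the long jobs can be decisive. For Weibull service times of any shape $\beta<1$ and any truncation level, $-\log P(C>x)$ is of order $x^{\beta/(1+\beta)}$ if they are served last-come-first-served, while serving them by least attained service gives the optimal exponent $\min(\beta,1/2)$.
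\end{abstract}

\section{Introduction}

Consider a server that receives jobs according to a Poisson process, may preempt them freely, and learns the service time of a job only by finishing it. Minimizing the mean sojourn time amounts to minimizing the expectation of the \emph{busy period cost} $C$. This is the sum of the sojourn times of the jobs in a busy period, or equivalently the area under the queue length process. The Gittins index policy solves this problem (see \cite{gittins,aar,shb}). It reduces to least attained service (LAS) when the hazard rate is decreasing (see \cite{righter}), and it is studied in \cite{aa} for distributions that have this property only in the tail.

Kamble and Walrand \cite{kw} showed that one can come close to the optimal mean without knowing the tail of the distribution. Their policy, PO-LCFS, is optimal for the service times truncated at a level $s$. It sends longer jobs to a low priority queue, which is served by preemptive last-come-first-served (LCFS). They chose LCFS because it is easy to analyze, and suggested that other disciplines, such as LAS, would do as well.

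With heavy tails, however, an occasional busy period costs far more than the mean. What is known about such busy periods concerns first-come-first-served (FCFS), or quantities that do not depend on the policy. The law of $C$ in the M/M/1 queue was studied in \cite{gp}. In the work closest to ours, Kulik and Palmowski \cite{kp} showed that under FCFS with a regularly varying service time $X$, the probability $P(C>x)$ is of order $P(X>\sqrt x)$. Results of the same kind hold for the area under the workload \cite{bbp} and under a heavy tailed random walk excursion \cite{dpw}. To our knowledge, the tail of $C$ has not been considered as a scheduling objective.

How unlikely can a policy make a costly busy period? Must it give up some of the mean to do so? Does truncation remain harmless? For the usual heavy tailed distributions, up to the Weibull distributions of shape below $1/2$, we find the exact asymptotics of the smallest possible tail. It is determined by the optimal mean, and under a mild condition on the hazard rate there is no trade-off at all. PO-LCFS is approximately tail optimal for regularly varying service times. For Weibull service times it has the wrong exponent at every truncation level, and replacing LCFS by LAS restores the right one.

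Two related tails have received more attention. The first is that of a single sojourn time. Here no policy in a broad class is good for both light and heavy tails \cite{wz}, and the Gittins policy achieves the optimal order for regularly varying service times \cite{svk}. The second is that of the length $W$ of the busy period, which no work-conserving policy can affect. The relation $P(W>x)\sim P(X>(1-\rho)x)/(1-\rho)$ holds under regular variation \cite{dmt} and extends to regular tails heavier than $e^{-\sqrt x}$ (see \cite{jm}, and \cite{aks} for the role of this threshold). As in those works, a single large job drives our asymptotics. The added difficulties are that $C$ is not additive over jobs, and that the lower bound must hold for every policy.

\subsection{An overview of the results}

Let $\lambda$ be the arrival rate, let $X>0$ be a typical service time with c.d.f.\ $F$ and tail $\Fb=1-F$, and assume throughout that $\rho=\lambda E(X)<1$. We consider two classes of tails.

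\begin{definition}
The distribution $F$ satisfies
\begin{itemize}
\item[(A)] if $\Fb$ is regularly varying with index $-\alpha$ for some $\alpha>1$;
\item[(B)] if $\Lambda=-\log\Fb$ is finite, $\Lambda(x)/\log x\to\infty$, and $\Lambda(x)/x^\beta$ is eventually non-increasing for some $\beta\in(0,1/2)$.
\end{itemize}
\end{definition}

Class (B) contains the lognormal distributions and the Weibull distributions of shape below $1/2$.

Suppose that a job of very large size $y$ is given the lowest priority. It stays for a time close to $y/(1-\rho)$, and it is interrupted by about $\lambda y$ ordinary busy periods. If these have mean cost $V$, the total cost is about $\kappa y$, where $\kappa=1/(1-\rho)+\lambda V$. Under (A) or (B), Theorem~\ref{thm:lower} shows that no policy improves on this picture with the optimal $V$. Theorem~\ref{thm:las} shows that the picture is exact when long jobs are served by LAS. The main step under (B) is that jobs of sizes $y_1,\dots,y_k$ then cost at most about $\kappa(\sqrt{y_1}+\dots+\sqrt{y_k})^2$, so that $\sqrt C$ can be treated as a sum.

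Under LCFS, a large job also traps all the jobs below it in the low priority queue. Under (A) this changes only a constant (Theorem~\ref{thm:rv}). For Weibull tails, a large job on top of a deep queue is much more likely than a larger job alone, and the exponent changes (Theorem~\ref{thm:weibull}).

\section{Model and Results}

Job $1$ arrives to an empty system at time $0$, and the service times $X_1,X_2,\dots$ are i.i.d. The \emph{age} of a job is the service it has received. Policies are work-conserving and non-anticipating: they use only past arrivals, departures, ages and independent randomization. They may preempt, share the server, and depend on $F$ and $\lambda$. We let the input continue after the first busy period, with the policy restarted.

The first busy period has length $W$ and contains $N_B$ jobs, where $E(W)=E(X)/(1-\rho)$ and $E(N_B)=1/(1-\rho)$. If $S_i(u)$ is the sojourn time of job $i$ under the policy $u$, we put
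\[
C(u)=\sum_{i=1}^{N_B}S_i(u),\qquad V(u)=E(C(u)),\qquad
\kappa(u)=\frac1{1-\rho}+\lambda V(u)=1+\lambda E(W+C(u)).
\]
Let $V^*=\inf_uV(u)$ and $\kappa^*=\inf_u\kappa(u)$. Let $V^*_s$ be the optimal mean cost for the truncated service times $X_i\wedge s$, so that $V^*_\infty=V^*$, and let $\rho_s=\lambda E(X\wedge s)$. A quantity is \emph{negligible} if it is $O(x^{-p})$ for every $p$ as $x\to\infty$. The letters $c,c'$ denote positive constants that do not depend on $x$ and may change from line to line.

We record two facts. Since $\{N_B\ge i\}$ is determined by the arrival times and $X_1,\dots,X_{i-1}$,
\begin{equation}\label{eq:max}
P\Big(\max_{i\le N_B}X_i>y\Big)=\Fb(y)\sum_{i\ge1}P(N_B\ge i,\ X_1,\dots,X_{i-1}\le y)\le\frac{\Fb(y)}{1-\rho},
\end{equation}
and the two ends are asymptotically equal as $y\to\infty$. Under (B), we have $\Lambda(y+d)\le\Lambda(y)(1+\beta d/y)$ for large $y$ and $d\ge0$, so
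\begin{equation}\label{eq:ins}
\Fb\big(y+O(y^{1/2+\delta})\big)\sim\Fb(y)\qquad\text{if }\delta<1/2-\beta .
\end{equation}
Under (B), all moments of $X$ are finite, and hence so are those of $W$, $N_B$ and $C(u)\le N_BW$.

A \emph{$b$-period} is a busy period of the queue with the same arrivals and with service times $X_i\wedge b$. We write $L$ for its length, $\nu$ for its number of jobs, and $M$ for the number of these with $X_i>b$. We write $D$ for the integral, over the period, of the number of its jobs that have arrived and have age less than $X_i\wedge b$. Only $D$ depends on the policy, and $D\le\nu L$.

\begin{definition}{\bf Priority policies:}
A P-LAS (respectively P-LCFS) policy with threshold $s\in(0,\infty)$
\begin{enumerate}
\item gives preemptive priority to jobs of age less than $s$, and schedules them by a fixed policy for the service times $X_i\wedge s$, restarted in each $s$-period;
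\item serves the other jobs by LAS (respectively by preemptive LCFS, ordered by the time at which they reached age $s$).
\end{enumerate}
If the policy in the first item attains $V^*_s$, we write PO-LAS and PO-LCFS.
\end{definition}

\begin{lemma}\label{lem:period}
Fix $s>0$. There are $c,c'$ such that for all $b\ge s$ and $t\ge0$, each of $L$, $\nu$ and $\sqrt D$ exceeds $t$ with probability at most $c\,e^{-c't/b}$. The bound for $L$ also holds if the period starts from any given amount of work at most $b$.
\end{lemma}

\begin{proof}
Choose $c_0>0$ with $\rho'=\rho e^{c_0}<1$, and let $\theta=c_0/b$. Then $E(e^{\theta(X\wedge b)})\le1+\theta\rho'/\lambda$. If $L>t$, the work that arrives in $(0,t]$ exceeds $t-b$, so $P(L>t)\le e^{c_0-(1-\rho')\theta t}$ by Chernoff's bound. If $\nu>n$, the sum of the first $n$ truncated service times is at least the sum of the first $n$ interarrival times. Hence $P(\nu>n)\le((\lambda+\theta\rho')/(\lambda+\theta))^n$. Finally, $\sqrt D\le\max(\nu,L)$. \qed
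\end{proof}

\begin{lemma}\label{lem:mean}
(a) Let $0<s\le\infty$. If the jobs of an $s$-period are served by a non-anticipating rule that may also idle or serve jobs beyond age $s$, then $E(D)\ge V_s^*$.

(b) Every P-LAS policy has finite mean cost. As $s\to\infty$, both $V_s^*$ and the mean cost of PO-LAS converge to $V^*$.
\end{lemma}

\begin{proof}
(a) Count service beyond age $s$ as idling. Given the truncated service times, the excesses $X_i-s$ of the jobs with $X_i\ge s$ are i.i.d., so they can be regarded as randomization. Define a policy for the truncated queue that simulates the given rule. It serves every unfinished job except the earliest at its simulated rate, and it gives all remaining capacity to the earliest. True ages are then at least the simulated ages, so the simulation needs no information in advance. This policy is work-conserving and its cost is at most $D$.

(b) Part (a) gives $V_s^*\le V^*$. Under a P-LAS policy $u$, a job with $X_i>s$ leaves at the end of the $X_i$-period in which it arrives, just as under plain LAS. By Wald's identity, a busy period contains on average $E(N_B)/E(\nu)=(1-\rho_s)/(1-\rho)$ of the $s$-periods. Hence
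\[
V^*\le V(u)\le\frac{1-\rho_s}{1-\rho}E(D)+E\Big(\sum_{i=1}^{N_B}S_i(\mathrm{LAS})\mathbf 1_{\{X_i>s\}}\Big).
\]
Under LAS, a job of size $y$ has mean stationary sojourn time $\frac{\lambda E((X\wedge y)^2)}{2(1-\rho_y)^2}+\frac y{1-\rho_y}$ (see \cite{nuyens}). Since $E((X_1\wedge X_2)^2)\le E(X)^2$, this gives $V(\mathrm{LAS})<\infty$. So the last term above is finite and tends to $0$ as $s\to\infty$. For PO-LAS we have $E(D)=V^*_s$, and the claims follow. \qed
\end{proof}

In the following lower bound, the policy may be chosen as a function of $x$.

\begin{theorem}\label{thm:lower}
Suppose that $F$ satisfies (A) or (B). Then, as $x\to\infty$,
\[
\inf_uP(C(u)>x)\ge(1-o(1))\frac{\Fb(x/\kappa^*)}{1-\rho}.
\]
\end{theorem}

\begin{proof}
Under (A), fix $s<\infty$, $\epsilon>0$ and $\gamma\in(1/\alpha,1)$, and put $\Delta=\epsilon x$ and $\mu=x^\gamma$. Under (B), fix $\delta\in(0,1/2-\beta)$, and put $s=\infty$, $\Delta=x^{1/2+\delta}$ and $\mu=x^\delta$. In both cases $x\Fb(\mu)\to0$ and $\Delta^2/(\mu x)\to\infty$. Let
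\[
\kappa_s^*=\frac1{1-\rho}+\lambda V_s^*,\quad
y=\frac x{\kappa^*_s}+4\Delta,\quad
t_0=\frac{x/\kappa^*_s+2\Delta}{1-\rho},\quad
n=\lfloor\lambda(1-\rho)(t_0-\Delta)\rfloor .
\]

Suppose that the busy period contains a job larger than $y$, and let $i$ be the first such job. Condition on the history up to its arrival and on $X_1,\dots,X_i$, and measure time from this arrival. The \emph{later} jobs form a fresh Poisson input. Let $D_1,D_2,\dots$ be the values of $D$ in the $s$-periods of this input alone. We claim that the following hold with probability $1-o(1)$, uniformly in $u$ and in the conditioning.
\begin{enumerate}
\item For all $t\le t_0$, the later jobs bring work at least $\rho t-\Delta$ by time $t$.
\item No later job that arrives by $t_0$ is larger than $\mu$.
\item The first $n$ of the $s$-periods end by $t_0$.
\item $D_1+\dots+D_n\ge nV_s^*-\Delta$.
\end{enumerate}
The first three events do not involve the policy. The second follows from $x\Fb(\mu)\to0$. An $s$-period together with the gap before it has mean length at most $1/(\lambda(1-\rho))$. So the first and third follow from the law of large numbers under (A), and from Kolmogorov's inequality under (B).

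For the fourth, condition on the history up to the start of the $j$th period and on the sizes of all earlier jobs. Then $u$ acts on the jobs of this period as a rule covered by Lemma~\ref{lem:mean}(a), so $D_j$ has conditional mean at least $V_s^*$. The differences between the $D_j$ and their conditional means are orthogonal, with second moments at most $E((\nu L)^2)<\infty$. Chebyshev's inequality bounds the probability of failure by $cn/\Delta^2=o(1)$.

On these events the workload is at least $y-(1-\rho)t_0-\Delta=\Delta$ throughout $[0,t_0]$, so the busy period lasts beyond $t_0$. If one of the jobs $1,\dots,i$ is still present at $t_0$, then for large $x$,
\[
C(u)\ge t_0+nV_s^*-\Delta\ge(1-\rho)\kappa_s^*(t_0-\Delta)-V_s^*>x .
\]
Otherwise, all the work present at $t_0$ belongs to jobs of size at most $\mu$. At least $(\Delta-t)/\mu$ of them are present at time $t_0+t$, so $C(u)\ge\Delta^2/(2\mu)>x$.

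By (\ref{eq:max}), we get $\inf_uP(C(u)>x)\ge(1-o(1))\Fb(y)/(1-\rho)$. Under (B), apply (\ref{eq:ins}). Under (A), let $x\to\infty$, then $\epsilon\to0$, then $s\to\infty$, and use Lemma~\ref{lem:mean}(b). \qed
\end{proof}

We now show that with LAS in the low priority queue, the tail depends on the rest of the policy only through its mean.\footnote{The large deviation estimates use the classical method of truncating and then applying Chernoff's bound; see \cite{nagaev}.}

\begin{theorem}\label{thm:las}
Suppose that $F$ satisfies (A) or (B), and let $u$ be any P-LAS policy. Then, as $x\to\infty$,
\[
P(C(u)>x)\sim\frac{\Fb(x/\kappa(u))}{1-\rho}.
\]
\end{theorem}

\begin{proof}
Write $C,V,\kappa$ for $C(u),V(u),\kappa(u)$. We use a second level $b\ge s$ that grows with $x$.
\begin{itemize}
\item Under (A), take a large integer $m$, and put $\delta=1/(m+6)$, $b_j=sx^{j\delta}$, $b=b_m$ and $B=bx^{5\delta}=sx^{1-\delta}$.
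\item Under (B), put $b=x^\delta$, where $0<6\delta<1/2-\beta$.
\end{itemize}
Call a job \emph{long} if its size exceeds $b$, and let $J$ be the number of long jobs in the busy period.

The policy gives priority to jobs of age less than $b$. So the triples $(L_k,M_k,D_k)$, $k\ge0$, of the successive $b$-periods are i.i.d. Let the \emph{background clock} run only outside the $b$-periods. On this clock the periods occur at times $0=\sigma_0<\sigma_1<\cdots$, where $(\sigma_k)_{k\ge1}$ is an independent Poisson process of rate $\lambda$. The sizes $Y_1,Y_2,\dots$ of the successive long jobs are i.i.d.\ copies of $X$ given $X>b$, independent of all these variables. Define
\[
\Gamma(y)=y+\sum_{k\ge1:\ \sigma_k\le y}(L_k+D_k).
\]
We have $\{J\ge1\}=\{M_0\ge1\}$. Moreover $L_0\le W$ and $D_0\le C$, with equality if $J=0$. Thus
\begin{equation}\label{eq:slope}
0\le\kappa-E(\Gamma(1))\le\lambda E\big((W+C)\mathbf 1_{\{J\ge1\}}\big).
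\end{equation}

\medskip\noindent\emph{Lower bound.}
If $M_0\ge1$ and $Y_1>y$, the first long job is still present at background time $y-b$, so $C\ge\Gamma(y-b)$. By independence and (\ref{eq:max}), for $y>b$,
\[
P(C>x)\ge(1-o(1))\frac{\Fb(y)}{1-\rho}\,P(\Gamma(y-b)>x).
\]
Under (A), take $y=(1+\epsilon)x/\kappa$. The right side of (\ref{eq:slope}) tends to $0$, and the jumps of $\Gamma$ are stochastically dominated by the integrable variable $W+C$. So the last probability tends to $1$ by the weak law of large numbers, and we let $\epsilon\to0$. Under (B), take $y=x/\kappa+x^{1/2+\delta}$. The right side of (\ref{eq:slope}) is negligible by the Cauchy--Schwarz inequality, and $\Gamma(y-b)$ has variance $O(x)$. The probability again tends to $1$, and (\ref{eq:ins}) applies.

\medskip\noindent\emph{Upper bound under (A).}
We first show that two long jobs are rare. The first long job of the busy period finds work at most $L_0$. If the workload just after its arrival is $w$, the mean number of further long jobs in the busy period is $\lambda\Fb(b)w/(1-\rho)$. By Karamata's theorem \cite{bgt}, $E(Y_1)=O(b)$. By Lemma~\ref{lem:period}, $E(L_0\mathbf 1_{\{L_0>bx^\delta\}})$ is negligible. With (\ref{eq:max}), this gives
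\begin{equation}\label{eq:two}
E((J-1)^+)=O\big(x^\delta b\,\Fb(b)^2\big)=o(\Fb(x)).
\end{equation}
The last step holds for large $m$, because $\delta+m\delta(1-2\alpha)\to1-2\alpha<-\alpha$ as $m\to\infty$.

Next we show that $P(L_0+D_0>B)$ is negligible. Outside an event of negligible probability, the following hold.
\begin{enumerate}
\item For $0\le j\le m$, every $b_j$-period that starts in $[0,x]$ has $L\le b_{j+1}$ and $\nu\le b_{j+1}$.
\item For $0\le j<m$, every subinterval of $[0,x]$ of length at most $b_{j+2}$ contains at most $x^{3\delta}$ arrivals larger than $b_j$.
\end{enumerate}
The first follows from Lemma~\ref{lem:period}. For the second, cover $[0,x]$ by $O(x)$ intervals of length $b_{j+2}$, and note that the Poisson counts have mean $\lambda b_{j+2}\Fb(b_j)\le x^{2\delta}$.

A job whose age is in $[b_j,b_{j+1})$ is larger than $b_j$ and arrived in the current $b_{j+1}$-period. A job of age less than $s$ arrived in the current $s$-period. So during the first $b$-period there are never more than $b_1+mx^{3\delta}$ jobs of age less than $b$. Therefore $L_0+D_0\le b_{m+1}(1+b_1+mx^{3\delta})\le B$ for large $x$.

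Let $y=(1-\epsilon)x/\kappa$ with $0<\epsilon<1$. Capping the jumps of $\Gamma$ at $B$ changes $\Gamma(y)$ only with negligible probability. For the capped process $\widetilde\Gamma$ and $\theta=\epsilon/B$, we have $E(e^{\theta\widetilde\Gamma(y)})\le\exp(\theta e^\epsilon\kappa y)$. Hence
\begin{equation}\label{eq:chernoff}
P(\widetilde\Gamma(y)>x-B)\le\exp\big(\epsilon-\epsilon(1-e^\epsilon(1-\epsilon))x/B\big),
\end{equation}
which is negligible. If $J\le1$ and no job of the busy period exceeds $y$, then $C\le L_0+D_0+\Gamma(y)$. By (\ref{eq:max}) and (\ref{eq:two}), we get $P(C>x)\le\Fb(y)/(1-\rho)+o(\Fb(x))$. Now let $\epsilon\to0$.

\medskip\noindent\emph{Upper bound under (B).}
We collect the fluctuations of the $b$-periods in one variable. Let $\xi$ be the least number at least $1$ such that, for every closed interval $I\subseteq[0,x]$,
\begin{equation}\label{eq:xi}
\Big(|I|+\sum_{\sigma_k\in I}L_k\Big)^{1/2}\le\Big(\frac{|I|}{1-\rho}\Big)^{1/2}+\sqrt\xi,
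\qquad
\Big(\sum_{\sigma_k\in I}D_k\Big)^{1/2}\le(\lambda V|I|)^{1/2}+\xi .
\end{equation}
We claim that for large $x$ and all $t\ge0$,
\begin{equation}\label{eq:xitail}
P(\xi>t)\le x^3e^{-t/b^4}.
\end{equation}

By Lemma~\ref{lem:period}, $E(L^2e^{L/b^3})\le cb^2$ and $E(D^2e^{\sqrt D/b^3})\le cb^4$. Let $t\ge1$, let $I$ have integer endpoints and length $n\ge1$, and omit period $0$ for the moment. Chernoff's bound with $\theta=\sqrt t/(b^3(\sqrt n+\sqrt t))$ shows that $\sum L_k$ exceeds its mean by $\sqrt{tn}+t$ with probability at most
\[
\exp(-t/b^3+cn\theta^2b^2)\le e^{-t/(2b^3)}.
\]
Next take $\theta=1/(b^3(t+\sqrt n))$, so that $\theta D\le\sqrt D/b^3$ when $D\le t^2$. Then $\sum D_k\mathbf 1_{\{D_k\le t^2\}}$ exceeds its mean by $t\sqrt n+t^2$ with probability at most
\[
\exp(-t/b^3+cn\theta^2b^4)\le2e^{-t/b^3}.
\]
The two means are at most $n\rho/(1-\rho)$ and $\lambda Vn$. The probability that $L_0>t$, or that $D_k>t^2$ for some $k\ge0$ with $\sigma_k\le x+1$, is at most $cxe^{-c't/b}$. Every $I\subseteq[0,x]$ lies in one of $O(x^2)$ intervals with integer endpoints whose length is at most $|I|+2$. Hence $P(\xi>ct)\le c'x^2e^{-t/(2b^3)}$ for $t\ge1$, which gives (\ref{eq:xitail}).

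Put $z=\sqrt{x/\kappa}$ and $Z_k=\sqrt{Y_1}+\dots+\sqrt{Y_k}$, and suppose that $Z_J\le z$. The busy period occupies a background interval $I_0$ that starts at $0$ and has length at most $\sum_{j\le J}Y_j\le Z_J^2\le x$. While the $j$th long job is present, LAS serves no job beyond age $Y_j$. So its stay occupies a background interval $I_j\subseteq I_0$ with
\[
|I_j|\le\sum_{i\le J}Y_i\wedge Y_j\le\sqrt{Y_j}\,Z_J .
\]
Also,
\[
C\le\sum_{j=1}^J\Big(|I_j|+\sum_{\sigma_k\in I_j}L_k\Big)+\sum_{\sigma_k\in I_0}D_k .
\]
By (\ref{eq:xi}) and the triangle inequality in $\mathbb R^{J+1}$, we obtain the key estimate
\begin{equation}\label{eq:root}
\sqrt C\le\Big(\frac{Z_J^2}{1-\rho}+\lambda VZ_J^2\Big)^{1/2}+(J\xi+\xi^2)^{1/2}\le\sqrt\kappa\,(Z_J+\xi+J).
\end{equation}

Let $A_1=\{M_0\ge1\}$, and for $k\ge2$ let $A_k=\{\xi\le z,\ \sum_{\sigma_l\le x}M_l\ge k\}$. Then
\begin{equation}\label{eq:union}
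P(C>x)\le P(\xi>z)+\sum_{k\ge1}P(A_k,\ Z_k>z-\xi-k).
\end{equation}
Indeed, suppose that $C>x$ and $\xi\le z$. If $Z_J\le z$, take $k=J$, which is positive by (\ref{eq:root}). Otherwise take the first $k$ with $Z_k>z$; the $k$th long job arrives by background time $Z_{k-1}^2\le x$.

We now bound the tail of $Z_k$. Let $G(v)=\Lambda(v^2)$, $p=\Fb(b)$ and $\eta=G(z)/z=O(x^{\beta-1/2})$. Note that $e^{-G(z)}=\Fb(x/\kappa)$. For $v\ge\sqrt b$ and large $x$, both $G(v)/v^{2\beta}$ and $G(v)/v$ are non-increasing. In particular $G(v)\ge G(z)-\eta(z-v)^+$, so for $a\ge0$,
\begin{equation}\label{eq:one}
P(Z_1>z-a)\le p^{-1}e^{-G(z)+\eta a}.
\end{equation}
If $v_1\ge\dots\ge v_k\ge\sqrt b$, the same two monotonicity properties give
\[
G\Big(\sum_jv_j\Big)\le G(v_1)+2\beta\frac{G(v_1)}{v_1}\sum_{j\ge2}v_j
\le\sum_jG(v_j)-(1-2\beta)(k-1)\Lambda(b).
\]
Let $v_j$ be the largest point of $\{\sqrt b+i:0\le i\le\lceil z\rceil\}$ that is strictly below $\sqrt{Y_j}$. If $Z_k>z-a$, then $\sum v_j\ge z-a-k$. Each of the at most $(z+2)^k$ possible vectors $(v_j)$ has probability at most $p^{-k}e^{-\sum G(v_j)}$. Therefore
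\begin{equation}\label{eq:many}
P(Z_k>z-a)\le(z+2)^k\,p^{-k}\,p^{(1-2\beta)(k-1)}\,e^{-G(z)+\eta(a+k)}.
\end{equation}

The $Y_j$ are independent of $\xi$ and the events $A_k$, so we may use (\ref{eq:one}) and (\ref{eq:many}) with $a=\xi+k$. We have $\eta b^6\to0$ and $p\ge e^{-b}$ for large $x$. Splitting at $\xi=kb^6$ and using (\ref{eq:xitail}), we get, uniformly in $k$,
\[
E(e^{\eta\xi}\mathbf 1_{A_k})\le e^{k\eta b^6}P(A_k)+2x^3e^{-kb^2/2}\le(1+o(1))^kP(A_k)+o(p^k).
\]
By (\ref{eq:max}), $P(A_1)\le p/(1-\rho)$. So the term $k=1$ in (\ref{eq:union}) is at most $(1+o(1))\Fb(x/\kappa)/(1-\rho)$.

If $\xi\le z$, then by (\ref{eq:xi}) the background interval $[0,x]$ takes real time at most $cx$. For $k\ge2$, the event $A_k$ requires $k$ long arrivals in that time, so $P(A_k)\le(cxp)^k$. The terms with $k\ge2$ thus add up to at most
\[
\Fb(x/\kappa)\sum_{k\ge2}(cx^2)^kp^{(1-2\beta)(k-1)}=o(\Fb(x/\kappa)),
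\]
because $p$ is negligible. Finally, $P(\xi>z)\le x^3\exp(-cx^{1/2-4\delta})=o(\Fb(x/\kappa))$. \qed
\end{proof}

\begin{corollary}
(a) Suppose that $F$ satisfies (A) or (B) and has an eventually non-increasing hazard rate. Then the Gittins policy $u^*$, with suitable tie-breaking, satisfies
\[
P(C(u^*)>x)\sim\inf_uP(C(u)>x)\sim\frac{\Fb(x/\kappa^*)}{1-\rho}.
\]
(b) Under (A) alone, the second equivalence still holds. The limiting ratio of the tail under PO-LAS to the optimal tail tends to $1$ as $s\to\infty$.
\end{corollary}

\begin{proof}
(a) The Gittins index at age $a$ is $\sup_{t>a}P(X\le t\mid X>a)/E(X\wedge t-a\mid X>a)$. A policy that always serves jobs of highest index attains $V^*$ (see \cite{gittins,shb}). Suppose that the hazard rate $q$ is non-increasing on $[a_1,\infty)$. There the index equals $q(a)$, which tends to $0$ because $\Lambda(a)/a\to0$. Below $a_1$, the index is at least $\Fb(a_1)/E(X)$, as one sees by letting $t\to\infty$. Choose $s\ge a_1$ with $q(s)<\Fb(a_1)/E(X)$, and break ties that involve an age of at least $s$ in favor of the smaller age. This is a P-LAS policy, so Theorems~\ref{thm:lower} and~\ref{thm:las} apply.

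(b) For PO-LAS, $\Fb(x/\kappa(u))/\Fb(x/\kappa^*)\to(\kappa(u)/\kappa^*)^\alpha$. This tends to $1$ as $s\to\infty$ by Lemma~\ref{lem:mean}(b), and the same two theorems apply. \qed
\end{proof}

We turn to P-LCFS policies. Call a job \emph{residual} once it has entered the low priority queue. Its \emph{depth} is the number of jobs below it there, and this does not change until it leaves. Let $a_h$ be the mean number of residual jobs of depth $h$ in a busy period. For an $s$-period put $\phi(w)=E(\sum_{i=0}^{M-1}w^i)$, and let $r=E(X-s\mid X>s)$.

We use the first step decomposition of \cite{kw}. The service of a residual job of depth $h$ is directly interrupted by $\lambda r$ of the $s$-periods on average, and each of them adds jobs at depths $h+1,\dots,h+M$. Summing over generations gives
\begin{equation}\label{eq:depth}
\sum_{h\ge0}a_hw^h=\frac{\phi(w)}{1-\lambda rw\phi(w)} .
\end{equation}
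Here $\phi(1)=\Fb(s)/(1-\rho_s)$ and $\lambda r\phi(1)=(\rho-\rho_s)/(1-\rho_s)<1$, so $\sum a_h=\Fb(s)/(1-\rho)$. Let $H$ be a random variable with $P(H=h)=(1-\rho)a_h/\Fb(s)$.\footnote{Thus $H$ is the depth at which a very large job lands. A similar variable describes the position of the giant vertex in a subcritical branching tree; see \cite{js}.}

By Lemma~\ref{lem:period}, the series (\ref{eq:depth}) converges for some $w>1$, so $a_h$ decays geometrically. A residual job is served or directly interrupted for a mean time $r(1+\lambda E(L))$. Hence
\[
V(u)\le\frac{E(\nu L)}{1-\rho}+r(1+\lambda E(L))\sum_h(h+1)a_h<\infty .
\]
The largest queue length $K$ in the busy period is at most one plus the largest depth plus the largest $\nu$ among its $s$-periods. Therefore
\begin{equation}\label{eq:K}
P(K>h)\le ce^{-c'h}.
\end{equation}

\begin{theorem}\label{thm:rv}
Suppose that $F$ satisfies (A), and let $u$ be any P-LCFS policy. Then, as $x\to\infty$,
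\[
P(C(u)>x)\sim\frac{\Fb(x)}{1-\rho}\,E\Big[\Big(\kappa(u)+\frac H{1-\rho}\Big)^{\alpha}\Big].
\]
For PO-LCFS, the expectation tends to its optimal value $(\kappa^*)^\alpha$ as $s\to\infty$.
\end{theorem}

\begin{proof}
Take $\delta,b,B,J$ as in case (A) of Theorem~\ref{thm:las}. The bound (\ref{eq:two}) does not depend on the policy. The \emph{cycle} of a residual job runs from its first service in the low priority queue to its departure. Given the history at the start of the cycle, its size is distributed as $X$ given $X>s$. Its service is interrupted at rate $\lambda$ by independent copies $(W_i,C_i)$ of the whole busy period. At depth $h$, the cost incurred during the cycle is $\Gamma_h(X-s)$, where $\Gamma_h$ has drift $h+1$ and jumps $(h+1)W_i+C_i$. The mean slope of $\Gamma_h$ is $\kappa_h=\kappa(u)+h/(1-\rho)$.

For the lower bound, fix $h_0$ and $\epsilon$. Let $U$ count the residual jobs whose depth $h$ is at most $h_0$, whose size exceeds $(1+\epsilon)x/\kappa_h$, and whose cycle costs more than $x$. By the law of large numbers,
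\[
E(U)\sim\sum_{h\le h_0}a_h\frac{\Fb((1+\epsilon)x/\kappa_h)}{\Fb(s)}.
\]
For large $x$ we have $U\le J$, so $P(C(u)>x)\ge P(U\ge1)\ge E(U)-E((J-1)^+)$. Use (\ref{eq:two}), and let $\epsilon\to0$ and $h_0\to\infty$.

For the upper bound, (\ref{eq:two}) and (\ref{eq:K}) allow us to assume that $J\le1$ and $K\le x^\delta$. If $J=0$, the busy period is a $b$-period. By Lemma~\ref{lem:period}, outside an event of negligible probability we then have
\begin{equation}\label{eq:nolong}
W\le bx^\delta\quad\text{and}\quad C(u)\le bx^{2\delta}.
\end{equation}
Suppose that $J=1$. The time before the cycle of the long job lies in the first $b$-period. The time after it consists of at most $K$ busy periods, each started by work at most $b$ and containing no long job. By Lemma~\ref{lem:period} again, the cost outside the cycle is at most $K(K+1)bx^\delta\le B$, except with negligible probability.

It remains to bound the probability that some residual job of depth $h\le x^\delta$ has a cycle that costs more than $x-B$, with no long job in its interruptions. By (\ref{eq:nolong}), the jumps caused by such interruptions are at most $B$, except with negligible probability. So (\ref{eq:chernoff}), applied to $\Gamma_h$, shows that jobs of size at most $(1-\epsilon)x/\kappa_h$ make a negligible contribution. Therefore
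\[
P(C(u)>x)\le\sum_{h\le x^\delta}a_h\frac{\Fb((1-\epsilon)x/\kappa_h)}{\Fb(s)}+o(\Fb(x)).
\]
By Potter's bounds \cite{bgt}, the numerators are at most $c\kappa_h^{\alpha+1}\Fb(x)$. Apply dominated convergence and let $\epsilon\to0$.

For PO-LCFS, $V(u)\to V^*$ as $s\to\infty$ by the theorem of \cite{kw}. So it suffices to show that $E(2^H)\to1$. By the first step decomposition, $E(2^M)=1+\phi(2)$ is the limit of the iterates, started at $1$, of the increasing map
\[
g\mapsto E\big(2^{\mathbf 1_{\{X>s\}}}e^{\lambda(g-1)(X\wedge s)}\big).
\]
Let $a=(1+\epsilon)\Fb(s)/(1-\rho)$. The value of the map at $1+a$ is at most $1+e^{\lambda as}(\rho a+\Fb(s))$. Since $s\Fb(s)\to0$, this is at most $1+a$ for large $s$. Hence $\phi(2)\le a$. Since $r\Fb(s)\to0$, (\ref{eq:depth}) now gives $\limsup_{s\to\infty}E(2^H)\le1+\epsilon$. \qed
\end{proof}

For Weibull tails, no choice of the threshold makes LCFS approximately optimal.

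\begin{theorem}\label{thm:weibull}
Let $\Fb(x)=e^{-x^\beta}$ with $0<\beta<1$, and fix any threshold $s$. As $x\to\infty$:

(a) Every P-LCFS policy satisfies $-\log P(C(u)>x)=\Theta(x^{\beta/(1+\beta)})$.

(b) Every P-LAS policy satisfies $-\log P(C(u)>x)=x^{\min(\beta,1/2)+o(1)}$. The same holds with $\inf_uP(C(u)>x)$ in place of $P(C(u)>x)$.
\end{theorem}

\begin{proof}
(a) Let $h=\lceil x^{\beta/(1+\beta)}\rceil$ and $w=x/h$, so that $w^\beta\sim h$. Suppose that the first $h-1$ interarrival times lie in $(s,s+1)$, that the first $h-1$ jobs are larger than $s+1$, and that job $h$ is larger than $s+w$. Then all $h$ jobs enter the low priority queue, and none of them leaves before job $h$. So $C(u)>hw=x$. This event has probability at least $e^{-ch}\Fb(s+w)\ge e^{-c'h}$.

Conversely, $C(u)\le KW$, so by (\ref{eq:K}) it suffices to prove that $P(W>w)\le ce^{-c'w^\beta}$. Choose $\epsilon\in(0,1)$ with $\rho'=\lambda E(Xe^{\epsilon X^\beta})<1$, and let $\theta=\epsilon w^{\beta-1}$. Then $\theta(X\wedge w)\le\epsilon X^\beta$. As in Lemma~\ref{lem:period}, the first $w$-period is longer than $w$ with probability at most $E(e^{\epsilon X^\beta})e^{-(1-\rho')\epsilon w^\beta}$. By (\ref{eq:max}), it differs from the busy period with probability at most $\Fb(w)/(1-\rho)$.

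(b) For $\beta<1/2$, this follows from Theorems~\ref{thm:lower} and~\ref{thm:las}. Let $\beta\ge1/2$. With probability at least $e^{-cn}$, the first $n$ jobs are larger than $1$ and arrive less than $1/2$ apart. They then belong to one busy period. Under any policy, their departure times add up to at least $n^2/2$, while their arrival times add up to at most $n^2/4$. Hence $\inf_uP(C(u)>x)\ge e^{-c\sqrt x}$ for large $x$.

For the other direction, fix $\beta'\in(0,1/2)$. Replace every service time $X_i>s_1$ by $X_i^{\beta/\beta'}$, where $s_1\ge\max(s,1)$ is so large that the load stays below $1$. Under a P-LAS policy, jobs with $X_i\le s$ are not affected. Every other job leaves at the end of its $X_i$-period, which can only move later. So the cost does not decrease. The new distribution satisfies (B), and Theorem~\ref{thm:las} gives $P(C(u)>x)\le e^{-cx^{\beta'}}$ for large $x$. \qed
\end{proof}

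Note that $\beta/(1+\beta)<\min(\beta,1/2)$ for every $\beta\in(0,1)$. Part (b) also shows that the conclusion of Theorem~\ref{thm:las} fails for Weibull shapes in $(1/2,1)$, so the constant $1/2$ in (B) cannot be increased.

\section{Conclusion}

We studied the probability that the total sojourn time in a busy period of an M/G/1 queue is large. For tails in classes (A) and (B) with an eventually non-increasing hazard rate, the mean optimal policy also minimizes this probability asymptotically, including the constant. For regularly varying tails, truncation is approximately optimal with either LAS or LCFS in the low priority queue. For Weibull tails, only LAS among the two gives the optimal exponent. We leave open the exact asymptotics for Weibull shapes of $1/2$ or more, and whether the condition on the hazard rate can be removed.

\end{document}
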